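# Density estimation under qualitative assumptions that are almost true

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Polonik's density estimator, the silhouette, fits a set from a class $\mathbb C$ at every level and adds up the indicators. His rates of convergence $\alpha_n$ assume that all density contour clusters lie in $\mathbb C$. We determine how far this assumption can be relaxed. Let the underlying distribution be within total variation distance $\varepsilon$ of a model density which is bounded by a fixed large constant and supported in a fixed cube. For convex sets in $\mathbf R^d$, the worst $L_1$-error of the population silhouette has exact order $\varepsilon$ if $d=1$, $\sqrt{\varepsilon/\log(1/\varepsilon)}$ if $d=2$, and $\sqrt\varepsilon$ if $d\ge3$. For $d\geq2$ one atom suffices to produce this error, and no other way of combining the fitted sets avoids it. The order is also $\sqrt\varepsilon$ for unions of $k\ge2$ intervals, and for balls and ellipsoids if $d\ge4$. Wherever the order is $\sqrt\varepsilon$, the rate $\alpha_n$ holds uniformly over the neighbourhood of the model if and only if $\varepsilon=O(\alpha_n^2)$. For planar convex sets the threshold is $\alpha_n^2\log n$. At the standard normal distribution in growing dimension, the convex silhouette breaks down at contamination of order $d^{-1/2}$.

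## 1. Introduction

We study a density estimator built on a qualitative assumption in the case where the assumption is slightly wrong. The assumption is that the contour clusters $\{x:f(x)\ge\lambda\}$, $\lambda>0$, belong to a given class $\mathbb C$ of subsets of $\mathbf R^d$. We write $F_{\mathbb C}$ for the class of such densities. Polonik [13] estimates each contour cluster by maximizing the empirical excess mass of Hartigan [8] and Müller and Sawitzki [11], and then integrates over $\lambda$. The result $f_{n,\mathbb C}$ is called the silhouette [14]. For $f\in F_{\mathbb C}$ he proves rates of convergence in $L_1$. For $f\notin F_{\mathbb C}$ he reports convergence to a function $f_{\mathbb C}$, but gives no bound on its distance from $f$.

The monotone case suggests that little can go wrong. There the silhouette is the Grenander estimator, and $f\mapsto f_{\mathbb C}$ is a contraction in $L_1$. A model error $\varepsilon$ therefore costs $O(\varepsilon)$. See Birgé [3], and Patilea [12] and Jankowski [9] for the asymptotics under a wrong model. Unimodal densities are treated by Birgé [4]. Baraud, Halconruy and Maillard [1] construct estimators with the same linear dependence on $\varepsilon$ for many shape constraints on the line. In any dimension, the minimum distance estimators of Yatracos [15] have this dependence over totally bounded models.

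We show that the silhouette has this property for intervals, and that it fails for unions of several intervals and for balls, ellipsoids and convex sets in every dimension $d\ge2$. For convex sets we find the exact order of the worst error in all dimensions, over model densities with a fixed bound and a fixed bounded support. The closest result of this type known to us is that of Barber and Samworth [2]. They find the exact Hölder exponent of the log-concave projection, as a map from Wasserstein to Hellinger distance. We know of no earlier lower bound for the silhouette under a wrong model.

The loss arises because the levels are fitted separately. An outlier of mass $\varepsilon$ offers the reward $\varepsilon$ at every level. If many contours pass close to it, all of them move to collect that reward. Since the shapes in $\mathbb C$ are rigid, they also move far away from the outlier. A displacement $t$ may cost only $t^2$, and then $t$ is of order $\sqrt\varepsilon$. For planar convex sets our example has cost $t^2\log(1/t)$. The longest proof in the paper shows that this logarithm is present for every density and every perturbation.

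Section 2 contains the definitions, the case of intervals and the basic example. The main results are stated in Section 3 and discussed in Section 4. All proofs are collected in Section 5.

## 2. The density estimator under a wrong model

Lebesgue measure is denoted by $|\cdot|$, the $L_1$-distance by $d_1$, and $\|P-G\|=\sup_A|P(A)-G(A)|$. By the *standard classes* we mean

- $\mathfrak I_k$, the unions of at most $k$ closed intervals;
- $\mathcal B^d$ and $\mathcal E^d$, $d\ge2$, the closed balls and ellipsoids, possibly degenerate;
- $\mathcal C^d$, the closed convex sets, so that $\mathcal C^1=\mathfrak I_1$.

Every class contains $\emptyset$.

**Definition:** *Let $P$ be a finite measure. A set $K_\lambda\in\mathbb C$ maximizing $P(C)-\lambda|C|$ over $C\in\mathbb C$ is a generalized $\lambda$-cluster of $P$. The silhouette of $P$ is*
$$SP(x)=\int_0^\infty 1_{K_\lambda}(x)\,d\lambda .$$

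Thus $f_{n,\mathbb C}=SF_n$ for the empirical measure $F_n$, and $f_{\mathbb C}=SF$. As in [13], we consider measures for which clusters exist, and choose them measurably in $\lambda$. In all our examples this is possible by the usual compactness argument. The results hold for every such choice.

From now on $g\in F_{\mathbb C}$ denotes the model density, $G$ its distribution, and $\Gamma_\lambda=\{g\ge\lambda\}$. The *cost* of a set $C$ at level $\lambda$ is
$$c_\lambda(C)=\big[G(\Gamma_\lambda)-\lambda|\Gamma_\lambda|\big]-\big[G(C)-\lambda|C|\big]=\int_{C\Delta\Gamma_\lambda}|g-\lambda| .$$

The next proposition rests on the fact that the volume of a cluster is minus the slope of the excess mass functional (see [11, 13]).

**Proposition 2.1:** *Let the finite measures $P,P'$ have clusters $K_\lambda,K'_\lambda$. For $0\le a<b\le\infty$,*
$$\Big|\int_a^b\big(|K_\lambda|-|K'_\lambda|\big)\,d\lambda\Big|\le2\sup_{C\in\mathbb C}|P(C)-P'(C)|. \tag{2.1}$$
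*If $P$ is a probability measure, then $\int SP\le1$ and*
$$d_1(SP,g)\le2\int_0^\infty|\Gamma_\lambda\setminus K_\lambda|\,d\lambda. \tag{2.2}$$

For a single interval, the behaviour of the Grenander estimator carries over.

**Proposition 2.2:** *For $\mathbb C=\mathfrak I_1$, every $g\in F_{\mathbb C}$ and every probability measure $P$, we have $d_1(SP,g)\le18\,\|P-G\|$.*

**The basic example:**

Let $d\ge2$ and write $x=(x_1,y)$ with $y\in\mathbf R^{d-1}$. Put
$$g_0(x)=h\,(1-\|y\|/x_1)_+\quad\text{for }0<x_1\le1, \tag{2.3}$$
where $h$ is the normalizing constant. Let $g_0(0)=h$ and $g_0=0$ elsewhere. The contour clusters are cones with a common apex at the origin. We shall see that an atom placed just behind the origin becomes the apex of all the fitted cones.

## 3. Asymptotic results

Let $W=[-2,2]^d$. Fix a constant $M$, large enough in terms of $d$, and let
$$\mathcal G=\{g\in F_{\mathbb C}:\ g\le M,\ g=0\text{ outside }W\}.$$
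The worst error at distance $\varepsilon$ from the model is
$$\omega_{\mathbb C}(\varepsilon)=\sup\{d_1(SP,g):\ g\in\mathcal G,\ P\text{ a probability measure},\ \|P-G\|\le\varepsilon\}.$$
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $M$ and, for $\mathfrak I_k$, on $k$.

**Theorem 3.1 (Convex contour clusters):** *As $\varepsilon\to0$,*
$$\omega_{\mathcal C^d}(\varepsilon)\asymp\begin{cases}\varepsilon,& d=1,\\ \sqrt{\varepsilon/\log(1/\varepsilon)},& d=2,\\ \sqrt\varepsilon,& d\ge3.\end{cases}$$
*For $d\ge2$ the lower bound is attained at the fixed density $g_0$ by $P=(1-\varepsilon)G_0+\varepsilon U$. Here $U$ can be a point mass or the uniform distribution on a small ball.*

One might hope to repair the estimator by combining the clusters in another way. The information, however, is already lost when the clusters are formed.

**Theorem 3.2:** *Let $\mathbb C=\mathcal C^d$, $d\ge2$. For all small $\varepsilon$ there are $g_1\in\mathcal G$ and a point $p$ with the following properties. The measures*
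$$P_i=(1-\varepsilon)G_i+\varepsilon\delta_p,\qquad i=0,1,$$
*have the same generalized $\lambda$-clusters for every $\lambda>0$, and give them the same mass. Nevertheless $d_1(g_0,g_1)\gtrsim\omega_{\mathcal C^d}(\varepsilon)$.*

Hence every functional of the clusters and their masses has an error of at least this order at $P_0$ or at $P_1$.

**Theorem 3.3 (Other classes):** *For every class $\mathbb C$ we have $\omega_{\mathbb C}(\varepsilon)\lesssim\sqrt\varepsilon$. As $\varepsilon\to0$:*

(a) *$\omega_{\mathbb C}(\varepsilon)\asymp\sqrt\varepsilon$ for $\mathfrak I_k$ with $k\ge2$, and for $\mathcal B^d$ and $\mathcal E^d$ with $d\ge4$.*

(b) *For $\mathcal B^3$ and $\mathcal E^3$ we have $\omega_{\mathbb C}(\varepsilon)\gtrsim\sqrt{\varepsilon/\log(1/\varepsilon)}$. For $\mathcal B^2$ and $\mathcal E^2$ we have $\omega_{\mathbb C}(\varepsilon)\gtrsim\varepsilon^{2/3}$.*

**Rates of convergence:**

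For densities with bounded support, Theorems 3.2 and 3.4 of [13] give the rate $\alpha_n=(\log n/n)^{1/3}$ for the VC-classes $\mathfrak I_k,\mathcal B^d,\mathcal E^d$. For $\mathcal C^d$ they give
$$\alpha_n=\begin{cases}n^{-2/7},&d=2,\\ n^{-1/4}\log n,&d=3,\\ n^{-1/(d+1)},&d\ge4.\end{cases}$$

**Theorem 3.4:** *Let $\mathbb C$ be $\mathcal C^d$ with $d\ge2$, or a class of Theorem 3.3 (a). Let $\varepsilon_n\to0$, and let $f_{n,\mathbb C}$ be computed from $n$ independent observations with distribution $F$.*

(a) *Uniformly over $g\in\mathcal G$ and $\|F-G\|\le\varepsilon_n$,*
$$d_1(f_{n,\mathbb C},g)=O_P\big(\alpha_n+\omega_{\mathbb C}(\varepsilon_n)\big).$$

(b) *Suppose that $\omega_{\mathbb C}(\varepsilon_n)/\alpha_n\to\infty$. Then there are $g\in\mathcal G$ and $F$ with a density $f$, depending on $n$, such that $\|F-G\|\le\varepsilon_n$ and, with probability tending to one,*
$$\min\{d_1(f_{n,\mathbb C},g),\ d_1(f_{n,\mathbb C},f)\}\gtrsim\omega_{\mathbb C}(\varepsilon_n).$$

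*Consequently the rate $O_P(\alpha_n)$ holds uniformly over the $\varepsilon_n$-neighbourhood of $\mathcal G$ if and only if*
$$\varepsilon_n=O(n^{-4/7}\log n)\ \text{ for }\mathcal C^2,\qquad \varepsilon_n=O(\alpha_n^2)\ \text{ for the other classes.}$$

**Remark:** These thresholds belong to the method and not to the estimation problem. Round the levels to multiples of $\delta$ and approximate each contour cluster within $\delta$. This gives an $O(\delta)$-net of $\mathcal G$ whose size $N$ satisfies $\log N\lesssim\delta^{-1}\log(1/\delta)$ for the VC-classes and $\log N\lesssim\delta^{-(d+1)/2}$ for $\mathcal C^d$, $d\geq 2$. The estimator of [15] over this net has risk $O(\varepsilon_n+\delta+\sqrt{\log N/n})$. With $\delta=\alpha_n$ this is $O(\varepsilon_n+\alpha_n)$, so that estimator tolerates $\varepsilon_n=O(\alpha_n)$.

**Breakdown:**

Proposition 2.2 needs no bound on $g$ or on its support. In higher dimensions some restriction is necessary.

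**Theorem 3.5:** *Let $\mathbb C=\mathcal C^d$, $d\ge2$.*

(a) *For every $\varepsilon>0$, the supremum of $d_1(SP,g)$ over all $g\in F_{\mathbb C}$ and $\|P-G\|\le\varepsilon$ equals $2$.*

(b) *Let $g$ be the standard normal density and let $d\to\infty$. The supremum of $d_1(SP,g)$ over $\|P-G\|\le\varepsilon_d$ tends to $0$ if $\varepsilon_d\sqrt d\to0$, and to $2$ if $\varepsilon_d\sqrt d\to\infty$.*

## 4. Concluding Remarks

◆ *Uniform distributions:* A discontinuity of $g$ does not by itself cause the loss. Let $g$ be uniform, with height $h$, on a member of an arbitrary class $\mathbb C$. Put $\beta=\sup_{C\in\mathbb C}|P(C)-G(C)|$. For $\lambda<h$,
$$\lambda|K_\lambda\setminus\Gamma_\lambda|+(h-\lambda)|\Gamma_\lambda\setminus K_\lambda|=c_\lambda(K_\lambda)\le2\beta .$$
Hence $\int_0^{h/2}|\Gamma_\lambda\setminus K_\lambda|\,d\lambda$ and $\int_{h/2}^h|K_\lambda\setminus\Gamma_\lambda|\,d\lambda$ are at most $2\beta$. Proposition 2.1 now gives $d_1(SP,g)\le12\beta$. In particular, the logarithmic factor in Theorem 3.5 of [13] can be dropped.

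◆ *The perturbations:* The densities $f$ in Theorem 3.4 (b) have narrow peaks, whose height grows with $n$. We do not determine the worst error under an additional uniform bound on $f$.

◆ *Balls and ellipsoids in low dimensions:* Theorem 3.3 (b) leaves a factor $\sqrt{\log(1/\varepsilon)}$ undecided for $d=3$, and the exponent undecided for $d=2$. Our proof for planar convex sets uses convex hulls as competitors, and these are not available among balls or ellipsoids.

## 5. Proofs

**Proof of Proposition 2.1:** The function $E_P(\lambda)=\max_C(P(C)-\lambda|C|)$ is convex, takes values in $[0,P(\mathbf R^d)]$, and has the subgradient $-|K_\lambda|$ at $\lambda$. Hence $\int_a^b|K_\lambda|\,d\lambda=E_P(a)-E_P(b)$, with limits taken at $0$ and $\infty$. Since $|E_P-E_{P'}|\le\sup_{\mathbb C}|P-P'|$, we obtain (2.1).

For a probability measure the same identity gives $\int|K_\lambda|\,d\lambda\le1=\int|\Gamma_\lambda|\,d\lambda$. Therefore $\int|K_\lambda\setminus\Gamma_\lambda|\,d\lambda\le\int|\Gamma_\lambda\setminus K_\lambda|\,d\lambda$. Now (2.2) follows from $d_1(SP,g)\le\int|K_\lambda\Delta\Gamma_\lambda|\,d\lambda$. □

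**Proof of Proposition 2.2:** Let $\|P-G\|\le\varepsilon$, where we may assume $0<\varepsilon<1/3$. Optimality of $K_\lambda$ gives $c_\lambda(K_\lambda)\le2\varepsilon$. Choose $\lambda_0$ with $\int(g-\lambda_0)_+=3\varepsilon$, and a point $m\in\Gamma_{\lambda_0}$. For $\lambda<\lambda_0$ the interval $K_\lambda=[a,b]$ meets $\Gamma_\lambda=[l_\lambda,r_\lambda]$, since otherwise its cost would be at least $3\varepsilon$.

Let $\nu=G+(P-G)^+$. Let $b_\lambda$ be the largest maximizer of $\nu([m,x])-\lambda(x-m)$ over $x\ge m$. Then $b_\lambda\ge r_\lambda\ge a$. If $b>b_\lambda$, comparison of $K_\lambda$ with $[a,b_\lambda]$ gives
$$\nu((b_\lambda,b])\ge P((b_\lambda,b])\ge\lambda(b-b_\lambda),$$
contrary to the choice of $b_\lambda$. Thus $b\le b_\lambda$.

Apply (2.1) to $\nu$, $G$ and the class of intervals $[m,x]$. It gives $\int_0^{\lambda_0}(b_\lambda-r_\lambda)\,d\lambda\le2\varepsilon$. The left endpoints are treated in the same way, so $\int_0^{\lambda_0}|K_\lambda\setminus\Gamma_\lambda|\,d\lambda\le4\varepsilon$. By (2.1) again, $\int_0^{\lambda_0}|\Gamma_\lambda\setminus K_\lambda|\,d\lambda\le6\varepsilon$. The levels above $\lambda_0$ add at most $3\varepsilon$, and (2.2) completes the proof. □

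To treat model error and sampling error together, we use the following notion. A measure $P$ is *$(\varepsilon,\alpha)$-close* to $G$ if there is a measure $Q$ of mass at most $2\varepsilon$ such that
$$|P(A)-G(A)|\le Q(A)+\alpha G(A)+\alpha^2\qquad\text{for all }A=C\setminus D,\quad C,D\in\mathbb C. \tag{5.1}$$
If $\|P-G\|\le\varepsilon$, then $P$ is $(\varepsilon,0)$-close to $G$. The next three statements are proved at the end of the section.

**Proposition 5.1:** *Let $g\in\mathcal G$, $0<\varepsilon\le1/2$ and $0\le\alpha\le1$. Let the probability measure $P$ be $(\varepsilon,\alpha)$-close to $G$.*

(a) *For every class, $d_1(SP,g)\lesssim\alpha+\sqrt\varepsilon$.*

(b) *For $\mathbb C=\mathcal C^2$, $d_1(SP,g)\lesssim\alpha+\sqrt{\varepsilon/\log(1/\varepsilon)}$.*

For a standard class other than $\mathfrak I_1$, define
$$m(t)=\begin{cases}t^{3/2}&\text{for }\mathcal B^2,\mathcal E^2,\\ t^2\log(1/t)&\text{for }\mathcal C^2,\mathcal B^3,\mathcal E^3,\\ t^2&\text{otherwise.}\end{cases}$$
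If $d\ge2$, let $T$ be the closed ball of radius $t^2$ about $p=-2te_1$, and let $k'=1$. For $\mathfrak I_k$, let $T=\bigcup_{j=1}^{k-1}[2j,2j+t^2]$ and $k'=k-1$.

**Proposition 5.2:** *There are constants $A_0,a>0$ such that for each small $t$ some $g\in\mathcal G$ has the following property. Suppose that*

- *$\tilde G$ is a probability measure which is $(0,at)$-close to $G$;*
- *$U$ is a probability measure on $T$ giving each component mass at least $1/(2k')$;*
- *$A_0m(t)\le\varepsilon\le4A_0m(t)$.*

*Then $P=(1-\varepsilon)\tilde G+\varepsilon U$ satisfies $d_1(SP,g)\ge at$. For $\mathcal C^d$ one can take $g=g_0$, and at every level some convex set containing $p$ has cost less than $\varepsilon$.*

**Lemma 5.3:** *Let $\mathbb C$ be a standard class and $\theta>0$. There is a constant $L$ such that, for all large $n$ and all $g\in\mathcal G$, the empirical measure $G_n$ of a sample from $G$ is $(0,L\alpha_n)$-close to $G$ with probability at least $1-\theta$.*

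We also use an elementary fact. If a convex set $K$ contains a point with $x_1\le-D$, and $-D<b<b'$, then
$$|K\cap\{-D\le x_1\le b\}|\ \ge\ \Big(\frac{D+b}{D+b'}\Big)^d\,|K\cap\{-D\le x_1\le b'\}|. \tag{5.2}$$
Indeed, if the set on the right is nonempty, then $K$ contains a point with $x_1=-D$. Contract the set on the right towards that point.

**Proof of Theorem 3.1 and Theorem 3.3:** The upper bounds are Propositions 2.2 and 5.1. For $\mathcal C^1$, the lower bound follows by taking for $G$ and $P$ the uniform distributions on $[0,1]$ and $[\varepsilon,1+\varepsilon]$. For the other classes, define $t$ by $\varepsilon=2A_0m(t)$ and apply Proposition 5.2 with $\tilde G=G$. □

**Proof of Theorem 3.2:** Define $t$ by $\varepsilon=2A_0m(t)$. Let $p=-2te_1$, and write $\lambda=(1-\varepsilon)\mu$. The $\lambda$-clusters of $P_0$ are the maximizers of
$$\frac{\varepsilon}{1-\varepsilon}\,1_C(p)-c_\mu(C). \tag{5.3}$$
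By the last assertion of Proposition 5.2 they contain $p$. Hence they are star-shaped about $p$.

Consider the ray $s\mapsto(s-2t,s\rho e)$, $s\ge0$, where $\rho\ge0$ and $e$ is a unit vector in $\mathbf R^{d-1}$. Along it $g_0$ is nondecreasing up to $s_1=1+2t$, and is zero afterwards. Its weighted average
$$\bar g(\rho)=d\,s_1^{-d}\int_0^{s_1}g_0(s-2t,s\rho e)\,s^{d-1}\,ds$$
is continuous in $\rho$, and decreases strictly until it vanishes at $\rho=1/s_1$.

Put $g_1=\bar g(\rho)$ on the part $0<s\le s_1$ of each such ray. Put $g_1(p)=\bar g(0)$, and $g_1=0$ elsewhere. The contour clusters of $g_1$ are closed cones with apex $p$, cut off at $x_1=1$. The measures $G_0$ and $G_1$ agree on all such cones. In particular $g_1\in\mathcal G$.

On a ray with $\rho>0$, the function $b\mapsto\int_0^b(g_0-\mu)s^{d-1}ds$ first decreases, then possibly increases up to $s_1$, and then decreases. Its unique maximizer is $s_1$ if $\bar g(\rho)>\mu$, and $0$ if $\bar g(\rho)<\mu$. On the rays from $p$ which do not point into $\{x_1>-2t\}$, the density $g_0$ vanishes.

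So the cost is minimized, among sets star-shaped about $p$, exactly by those equal to $\{g_1\ge\mu\}$ up to a null set. The clusters of $P_0$ are therefore the closed convex sets which contain $p$ and have this property. These are also the clusters of $P_1$, and their masses agree. Finally $SP_0=(1-\varepsilon)g_1$ almost everywhere, so Proposition 5.2 gives $d_1(g_0,g_1)\ge at-\varepsilon\gtrsim t$. □

**Proof of Theorem 3.4:** (a) Couple each observation with an observation from $G$, so that the two differ with probability at most $\varepsilon_n$. With probability at least $1-1/L$, the measure $Q=|F_n-G_n|$ has mass at most $2L\varepsilon_n$. By Lemma 5.3, for large $L$ the measure $F_n$ is $(L\varepsilon_n,L\alpha_n)$-close to $G$ with probability near one. Apply Proposition 5.1.

(b) Define $t$ by $\varepsilon_n=2A_0m(t)$, so that $t\asymp\omega_{\mathbb C}(\varepsilon_n)$. Take $g$ from Proposition 5.2, and let $F=(1-\varepsilon_n)G+\varepsilon_nU$ with $U$ uniform on $T$. If $n'$ observations come from $U$, then
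$$F_n=(1-n'/n)\,G_{n-n'}+(n'/n)\,U_{n'} .$$
We have $n\varepsilon_n\to\infty$ and $t/\alpha_n\to\infty$. By the law of large numbers and Lemma 5.3, applied conditionally on $n'$, the three hypotheses of Proposition 5.2 hold with probability tending to one. Since $d_1(f,g)\le2\varepsilon_n=o(t)$, both lower bounds follow.

The final assertion follows from (a) and from (b) applied along subsequences. □

**Proof of Theorem 3.5:** Let $p=-De_1$ and $P=(1-\varepsilon)G+\varepsilon\delta_p$. Suppose that
$$\mu\,|\mathrm{conv}(\Gamma_\mu\cup\{p\})\setminus\Gamma_\mu|<\varepsilon\qquad\text{for all }\mu>0. \tag{5.4}$$
By (5.3) every cluster contains $p$. Let $0<b<D$. By (5.2), each cluster has at most the fraction $2bd/D$ of its volume in the slab $\{|x_1|\le b\}$. By Proposition 2.1, $1-2\varepsilon\le\int SP\le1$. Comparing $SP$ with $g$ inside and outside the slab, we get
$$d_1(SP,g)\ge2G\{|x_1|\le b\}-4bd/D-2\varepsilon. \tag{5.5}$$

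(a) Let $g=\tau\min(\|y\|^{1-d},H)$ on $\{|x_1|\le1,\ \|y\|\le1\}$, and $g=0$ elsewhere. The normalizing constant $\tau$ tends to zero as $H\to\infty$. The contour clusters are cylinders with $\mu|\Gamma_\mu|\lesssim\tau$. Extending them to $x_1=-D$ shows that the left side of (5.4) is $O(\tau D)$. Thus (5.4) holds for any $\varepsilon$ and $D$ once $H$ is large. Use (5.5) with $b=1$, $D$ large and $\varepsilon$ small.

(b) Here $\Gamma_\mu$ is empty, or is the ball of radius $r$ with $\mu=(2\pi)^{-d/2}e^{-r^2/2}$. The convex hull with $p$ lengthens the chord parallel to $e_1$ at distance $\rho$ from the axis by at most $D(1-\rho/r)$. Integrate over the chords and put $j=(d-1)/2$. The left side of (5.4) is then at most
$$\frac{D}{d\sqrt{2\pi}}\cdot\frac{(r^2/2)^je^{-r^2/2}}{j!}\le\frac{D}{2\pi d\sqrt j}<\frac{D}{d^{3/2}},$$
where $j!$ is defined by the gamma function and we used Stirling's lower bound.

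If $\varepsilon_d\sqrt d\to\infty$, we may decrease $\varepsilon_d$ so that also $\varepsilon_d\to0$. Take $D=\varepsilon_dd^{3/2}$ and $b=(\varepsilon_d\sqrt d)^{1/2}$. The right side of (5.5) tends to $2$.

Conversely, let $\|P-G\|\le\varepsilon_d$. Then $c_\lambda(K_\lambda)\le2\varepsilon_d$, and for $\theta>0$,
$$|\Gamma_\lambda\setminus K_\lambda|\le|\Gamma_\lambda|-|\Gamma_{(1+\theta)\lambda}|+\min\{|\Gamma_\lambda|,\ 2\varepsilon_d/(\theta\lambda)\}.$$
The difference on the right has integral at most $\theta$. In the variable $s=r^2/2$ we have $|d\lambda|/\lambda=ds$, and $\lambda|\Gamma_\lambda|$ is the gamma density with shape $d/2+1$. Its variance is at most $d$. By Chebyshev's inequality the minimum has integral at most $b^{-2}+4b\sqrt d\,\varepsilon_d/\theta$, for any $b>0$. If $\varepsilon_d\sqrt d\to0$, use (2.2) and let first $d\to\infty$, then $b\to\infty$ and $\theta\to0$. □

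### Proofs of the auxiliary results

We first record some consequences of (5.1) for $g\in\mathcal G$ and $\alpha\le1$. Clearly $\sup_{\mathbb C}|P-G|\le2\varepsilon+2\alpha$. Put
$$\zeta(\lambda)=\alpha^2+\alpha\,G\{|g-\lambda|\le2M\alpha\},\qquad\text{so that}\quad\int_0^M\zeta(\lambda)\,d\lambda\le5M\alpha^2 .$$
Where $|g-\lambda|>2M\alpha$ we have $\alpha g\le|g-\lambda|/2$. Hence the sets in (5.1) satisfy
$$|P(A)-G(A)|\le Q(A)+\tfrac12\int_A|g-\lambda|+\zeta(\lambda). \tag{5.6}$$
Optimality gives $c_\lambda(K_\lambda)\le(P-G)(K_\lambda\setminus\Gamma_\lambda)-(P-G)(\Gamma_\lambda\setminus K_\lambda)$, and therefore
$$c_\lambda(K_\lambda)\le4\varepsilon+4\zeta(\lambda). \tag{5.7}$$

Finally let $\sigma_\lambda(\eta)=|\{x\in W:|g(x)-\lambda|\le\eta\}|$. Then $\int\sigma_\lambda(\eta)\,d\lambda\le2\eta|W|$. The splitting used for inequality (5.3) of [13] gives
$$|A|\le\sigma_\lambda(\eta)+\eta^{-1}\int_A|g-\lambda|\qquad\text{if }A\subset W\text{ or }\lambda>\eta. \tag{5.8}$$

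**Proof of Proposition 5.1:** For (a), apply (5.8) to $\Gamma_\lambda\setminus K_\lambda$ with $\eta=\alpha+\sqrt\varepsilon$. Integrate over $(0,M]$, and use (5.7) and (2.2).

For (b), part (a) allows us to assume that $\varepsilon$ is small and $\alpha^2\le\varepsilon$. Put
$$\ell=\log(1/\varepsilon),\qquad\delta=\sqrt{\varepsilon/\ell},\qquad\eta=\delta+\alpha,\qquad c_\lambda=c_\lambda(K_\lambda).$$
Then $\int_0^Mc_\lambda\,d\lambda\lesssim\varepsilon$. We must show that $\int_0^M|\Gamma_\lambda\setminus K_\lambda|\,d\lambda\lesssim\eta$.

The idea is to split the points of $K_\lambda\setminus\Gamma_\lambda$ into two kinds. A point of the first kind protrudes in the same way from lower contours, at about $\ell$ different scales of level difference. Each scale contributes separately to the cost, and this gains the logarithm. A given point is of the second kind for very few $\lambda$, so these points carry little $Q$-mass on average.

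*Step 1: Reduction to regular levels.* The levels $\lambda\le\eta$ contribute $O(\eta)$. Let $b=\sup\{\lambda:|\Gamma_\lambda|>1/\ell\}$. For $\lambda>b$ the set $\Gamma_\lambda$ lies in $\{g>b\}$, which has area at most $1/\ell$. Use (5.8) with this set in place of $W$ and with $\sqrt{\varepsilon\ell}$ in place of $\eta$. It shows that the levels above $b$ contribute $O(\delta)$. By (2.1), it remains to prove
$$\int_{\eta<\lambda<b}|K_\lambda\setminus\Gamma_\lambda|\,d\lambda\lesssim\eta .$$

Let $Z(\lambda)=\sigma_\lambda(\eta)+4\zeta(\lambda)/\eta$, so that $\int_0^MZ\lesssim\eta$. For $\lambda>\eta$, (5.7) and (5.8) give
$$|K_\lambda\Delta\Gamma_\lambda|\le Z(\lambda)+4\sqrt{\varepsilon\ell}.$$
Call $\lambda$ *regular* if $|K_\lambda\Delta\Gamma_\lambda|\le8\sqrt{\varepsilon\ell}$. At the other levels $|K_\lambda\Delta\Gamma_\lambda|\le2Z(\lambda)$, so they contribute $O(\eta)$.

Divide $(\eta,b)$ into the intervals
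$$I=\{\lambda\in(\eta,b):\ v/2<|\Gamma_\lambda|\le v\},$$
where $v$ runs through the powers of two in $[1/\ell,16]$. There are $O(\log\ell)$ of them. Since $\varepsilon/(\ell\delta)=\delta$, it suffices to prove for each nonempty $I$ that
$$\int_{\lambda\in I\text{ regular}}|K_\lambda\setminus\Gamma_\lambda|\,d\lambda\ \lesssim\ \int_I\Big(Z(\lambda)+\frac{c_\lambda}{\ell\delta}\Big)d\lambda+\delta v+\varepsilon^{0.55}. \tag{5.9}$$

*Step 2: Coordinates.* Let $\Gamma_*$ be the intersection of the sets $\Gamma_\lambda$, $\lambda\in I$, and let $\Gamma^*$ be the closure of their union. Both have area in $[v/2,v]$. By John's theorem there are affine coordinates in which $2B\subset\Gamma_*\subset4B$, where $B$ is the unit disc. Lengths and angles refer to these coordinates from now on. The symbol $|\cdot|$ keeps its meaning, and equals the coordinate area times a factor of order $v$.

At a regular level, the coordinate area of $K_\lambda\Delta\Gamma_\lambda$ is $O(\sqrt\varepsilon\,\ell^{3/2})$. Hence $B\subset K_\lambda$, since otherwise $K_\lambda$ would miss a cap of $2B$ of fixed area. A convex set which contains $B$ and has bounded area has bounded diameter. So $K_\lambda$ and $\Gamma^*$ lie in $RB$, for an absolute constant $R\ge4$.

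For $\mu$ in $I$ or below $I$, let $\gamma_\mu$ be the gauge (Minkowski functional) of $\Gamma_\mu\cap\Gamma^*$, where $\Gamma_\mu=\mathbf R^2$ for $\mu\le0$. These functions are convex, positively homogeneous and $\frac12$-Lipschitz, and they are nondecreasing in $\mu$. A subgradient $\xi$ of $\gamma_\mu$ at $z$ satisfies $\langle\xi,\cdot\rangle\le\gamma_\mu$, with equality on the ray through $z$.

Put $V_\lambda(s)=|(\Gamma^*\cap\Gamma_{\lambda-s})\setminus\Gamma_\lambda|$. By Fubini's theorem, $\int_IV_\lambda(s)\,d\lambda\le vs$. For every closed convex $C$ with $B\subset C\subset RB$, every $\lambda\in I$ and every $s\geq0$,
$$|C\setminus\Gamma_\lambda|\asymp v\int_{\partial C}(\gamma_\lambda-1)_+,\qquad V_\lambda(s)\asymp v\int_{\partial C}(\gamma_\lambda-\gamma_{\lambda-s}), \tag{5.10}$$
where the integrals are with respect to arc length. To see this, write points as $rz$ with $z\in\partial C$. The area element is $r\langle z,\mathbf n(z)\rangle\,dr$ times arc length, where $\mathbf n$ is the outer normal. On $\partial C$, both $\langle z,\mathbf n(z)\rangle$ and the gauges lie in $[1/R,R]$.

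*Step 3: Persistent points.* Let $\mathcal D$ be the set of powers of two in $[\varepsilon^2,R]$. A *type* is a pair $(t,\theta)$ with $t\in\mathcal D$, and with $\theta=0$ or $|\theta|\in\mathcal D\cap(0,\pi)$. There are $O(\ell^2)$ types. For $x\ne0$ let $x_\theta$ be $x$ rotated by the angle $\theta$, and put
$$E(x,t,\theta)=\{\mu\in I:\ \gamma_\mu\text{ has a subgradient }\xi\text{ at }x_\theta\text{ with }\langle\xi,x\rangle\ge1+t\}.$$
Let
$$N=\lfloor\ell/10\rfloor,\qquad s_i=M16^{-i},\qquad J_i(\lambda)=[\lambda-s_{i-1},\lambda-s_i].$$
Call $x$ *persistent at $\lambda$* if, for every type with $\lambda\in E(x,t,\theta)$, the set $E(x,t,\theta)$ meets at least $N/2$ of the windows $J_1(\lambda),\dots,J_N(\lambda)$.

A fixed point is persistent at most levels. This follows from a covering argument familiar from the theory of porous sets (cf. [10]). Let $E\subset[0,M]$ and $H\subset\{1,\dots,N\}$. Let $E_H$ consist of those $\lambda\in E$ for which $J_i(\lambda)$ misses $E$ for all $i\in H$. If $i\in H$, no two points of $E_H$ have distance in $[s_i,s_{i-1}]$. Thus the part of $E_H$ in an interval of length $s_{i-1}$ is covered by one interval of length $s_i$ if $i\in H$, and by sixteen otherwise. By induction, $E_H$ has outer measure at most $M16^{-\#H}$. The sum over all $H$ with $\#H\ge N/2$ is at most $M2^{-N}$.

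Hence each $x$ fails to be persistent on a set of levels of measure $O(\ell^22^{-N})$. Let $q(\lambda)$ be the $Q$-mass of the points $x\neq0$ which are not persistent at $\lambda$. Fubini's theorem gives
$$\eta^{-1}\int_Iq(\lambda)\,d\lambda\lesssim\delta^{-1}\varepsilon\,\ell^22^{-N}\lesssim\varepsilon^{0.55}. \tag{5.11}$$
The use of Fubini's theorem is justified as follows. The condition $\mu\in E(x,t,\theta)$ is an inequality for a directional derivative, and so is Borel in $(x,\mu)$. Persistence is thus described by finitely many analytic sets, and is universally measurable.

Fix a regular $\lambda\in I$. Let $C^*$ be the closed convex hull of $K_\lambda\cap\Gamma_\lambda$ together with the points of $K_\lambda$ that are persistent at $\lambda$. The set $A=K_\lambda\setminus C^*$ lies outside $\Gamma_\lambda$ and contains no persistent point. Since $C^*\subset K_\lambda$ is a competitor, $P(A)\ge\lambda|A|$. By (5.6), $\int_A(\lambda-g)\le2q(\lambda)+2\zeta(\lambda)$. Then (5.8) gives
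$$|K_\lambda\setminus C^*|\le Z(\lambda)+2q(\lambda)/\eta. \tag{5.12}$$

*Step 4: The hull of the persistent points.* We show that
$$|C^*\setminus\Gamma_\lambda|\lesssim\varepsilon+\frac{c_\lambda}{N\delta}+\frac\delta N\sum_{i=1}^N\frac{V_\lambda(s_{i-1})}{s_i}. \tag{5.13}$$
The last term has integral $O(\delta v)$ over $I$. So (5.11), (5.12) and (5.13) imply (5.9).

By approximation from inside, it suffices to prove (5.13) for the convex hull $C$ of $K_\lambda\cap\Gamma_\lambda$ and a finite set $X\subset K_\lambda$ of persistent points. Put $u=\gamma_\lambda-1$. The extreme points of $C$ outside $\Gamma_\lambda$ belong to $X$. Every other point of $\partial C$ with $u>0$ lies on an edge with an endpoint in $X$. On such an edge $u$ is convex, and we cut the edge at a minimum of $u$. In this way $\partial C\cap\{u>0\}$ is covered, up to finitely many points, by finitely many non-overlapping segments. Each segment starts at a point $x\in X$, and $u$ is nonincreasing along it.

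Fix one segment and parametrize it by arc length as $z(r)$, with $z(0)=x$. For $t\in\mathcal D$ with $t\ge\varepsilon$, let $L=L(t)$ be the length of the initial part on which $u\ge t$. Put
$$u_i=\gamma_{\lambda-s_i}-1,\qquad w_i=\gamma_\lambda-\gamma_{\lambda-s_{i-1}},\qquad\kappa_i=\delta/s_i .$$
For $i\le N$ we have $\kappa_i\le1$, because $s_N\ge M\varepsilon^{0.28}$. We claim that, if $L>0$, there are at least $N/2$ indices $i$ for which $\lambda-s_i\in I$ and
$$L\lesssim\kappa_i^{-1}\,\mathrm{length}\{u_i\ge t/2\}+\mathrm{length}\{\kappa_iw_i\ge t/2\}. \tag{5.14}$$
Both lengths are measured within the segment.

Suppose first that $L\le t$. Since $u(x)\ge t$, we have $\lambda\in E(x,t,0)$. For at least $N/2$ indices $i$ there is $\mu\in J_i(\lambda)\cap I$ with $\gamma_\mu(x)\ge1+t$. Then $\lambda-s_i\in I$ and $u_i(x)\ge t$. By the Lipschitz property $u_i\ge t/2$ on $z([0,L])$, which gives (5.14).

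Now suppose that $L>t$. The line containing the segment has distance at least one from the origin. Hence the polar angle of $z(r)$ changes at a speed between $R^{-2}$ and $1$, and by less than $\pi$ in total. Round the angle between $x$ and $z(L/2)$ down to a power of two. This gives a type $(t,\theta)$ such that the ray through $x_\theta$ meets the segment at $z(r_1)$, with
$$L/(4R^2)\le r_1\le L/2 .$$
A subgradient of $\gamma_\lambda$ at $z(r_1)$ defines a supporting line of the nonincreasing convex function $r\mapsto\gamma_\lambda(z(r))$. That line has slope at most zero, so its value at $r=0$ is at least $1+t$. Thus $\lambda\in E(x,t,\theta)$.

By persistence, for at least $N/2$ indices $i$ there are $\mu\in J_i(\lambda)\cap I$ and a subgradient $\xi$ of $\gamma_\mu$ at $z(r_1)$ with $\langle\xi,x\rangle\ge1+t$. Again $\lambda-s_i\in I$. Let $0<r<r_1$, and let $\xi'$ be a subgradient of $\gamma_\mu$ at $z(r)$. The affine function $\langle\xi'-\xi,z(\cdot)\rangle$ is nonnegative at $r$ and nonpositive at $r_1$. It is therefore nonnegative at $0$. Hence
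$$\langle\xi',z(0)\rangle\ge1+t,\qquad\langle\xi',z(r)\rangle=\gamma_\mu(z(r))\ge1+t-w_i(z(r)).$$
Since $u_i+1\ge\gamma_\mu\ge\langle\xi',\cdot\rangle$, linear interpolation yields
$$u_i(z(r'))\ge t-\kappa_iw_i(z(r))\qquad\text{for }0\le r'\le\kappa_ir .$$
If $\kappa_iw_i(z(r))\le t/2$ for some $r\in(r_1/2,r_1)$, the first length in (5.14) is at least $\kappa_ir_1/2$. Otherwise the second is at least $r_1/2$. This proves the claim.

Average (5.14) over the indices found, multiply by $t$, and sum over $t$ and over the segments. We use
$$u_+\le2\varepsilon+2\sum_tt\,1\{u\ge t\},\qquad\sum_tt\,1\{\phi\ge t/2\}\le4\phi_+ ,$$
the second inequality holding for any function $\phi$. Since the perimeter of $C$ is at most $2\pi R$, we obtain
$$\int_{\partial C}u_+\lesssim\varepsilon+\frac1N\sum_{i\le N:\ \lambda-s_i\in I}\Big(\kappa_i^{-1}\int_{\partial C}(u_i)_++\kappa_i\int_{\partial C}w_i\Big).$$
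By (5.10) and $C\subset K_\lambda$, this gives
$$|C\setminus\Gamma_\lambda|\lesssim\varepsilon+\frac1{N\delta}\sum_{i=1}^Ns_i\,|K_\lambda\setminus\Gamma_{\lambda-s_i}|+\frac\delta N\sum_{i=1}^N\frac{V_\lambda(s_{i-1})}{s_i}.$$
The area $|K_\lambda\setminus\Gamma_{\lambda-s}|$ is nonincreasing in $s$, so
$$\sum_{i=1}^Ns_i\,|K_\lambda\setminus\Gamma_{\lambda-s_i}|\le2\int_0^\infty|K_\lambda\setminus\Gamma_{\lambda-s}|\,ds=2\int_{K_\lambda}(\lambda-g)_+\le2c_\lambda .$$
This proves (5.13), and with it the proposition. □

**Proof of Proposition 5.2:** We choose first $A_0\ge1$ large, then $a\le1/2$ small, and then $t$ small. In each example below, with $h=\max g$, we check two properties:

(i) $\sigma_\lambda(\eta)\lesssim\eta$ for $t\le\eta<\lambda$, and $G\{|g-\lambda|\le2Mt\}\lesssim t$ for all $\lambda$.

(ii) For every $\lambda\le h$ there is $C\in\mathbb C$ with $T\subset C$ and $c_\lambda(C)\lesssim m(t)$.

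Their consequences are the same in all examples. Since $\varepsilon=o(t)$, the measure $P'=(1-\varepsilon)\tilde G$ is $(0,2at)$-close to $G$, and $P$ is $(\varepsilon,2at)$-close. By (i), $\zeta(\lambda)\lesssim t^2$. So (5.7) and (2.1) give
$$c_\lambda(K_\lambda)\lesssim\varepsilon,\qquad\int_h^\infty|K_\lambda|\,d\lambda\le12at. \tag{5.15}$$

Put $H(D)=P'(D)-\lambda|D|$. By (5.6) for $P'$,
$$H(K_\lambda)-H(\Gamma_\lambda)\le2\zeta(\lambda),\qquad H(\Gamma_\lambda)-H(C)\le\tfrac32c_\lambda(C)+2\zeta(\lambda).$$
Comparing $K_\lambda$ with the set $C$ of (ii), we obtain $\varepsilon\,U(T\setminus K_\lambda)\lesssim m(t)$. For large $A_0$ it follows that $c_\lambda(C)<\varepsilon$ and that
$$K_\lambda\text{ meets every component of }T\qquad(0<\lambda\le h). \tag{5.16}$$

*Convex sets.* Take $g=g_0$. With $\rho=1-\lambda/h$,
$$\Gamma_\lambda=\{0\le x_1\le1,\ \|y\|\le\rho x_1\}.$$
The volume is proportional to $\rho^{d-1}$, which gives (i). For (ii) take
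$$C=\{-3t\le x_1\le1,\ \|y\|\le\rho x_1+4t\}.$$
The part of $C$ with $x_1\le t$ has volume $O(t^d)$. For $x_1>t$, the section of $C\setminus\Gamma_\lambda$ has measure $O(tx_1^{d-2})$, and on it $0\le\lambda-g\le4ht/x_1$. Hence
$$c_\lambda(C)\lesssim t^d+t^2\int_t^1x^{d-3}\,dx\lesssim m(t).$$
For $\lambda>h$ the set $\{p\}$ has cost zero. This proves the last assertion of the proposition.

Let $\tau=\big(\frac{1/2+t}{1+t}\big)^d$, and define
$$\psi=1\{-t\le x_1\le1/2\}-\tau\,1\{-t\le x_1\le1\}.$$
By (5.16) and (5.2), $\int_{K_\lambda}\psi\ge0$ for $\lambda\le h$. With (5.15) this gives $\int\psi\,SP\ge-12at$. On the other hand $-\int\psi g=\tau-2^{-d}\gtrsim t$. Since $|\psi|\le1$, the assertion follows for small $a$.

*Balls and ellipsoids.* For $x_1>0$ put $r(x)=\|x\|^2/(2x_1)$, and let
$$g(x)=h\,(1-r(x))_+ ,$$
where $h$ is the normalizing constant. Let $g(0)=h$ and $g=0$ elsewhere. With $r=1-\lambda/h$, the set $\Gamma_\lambda$ is the ball $B_r$ with centre $re_1$ and radius $r$. This gives (i).

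For (ii), take the concentric ball $C$ of radius $r+3t$. On $C\setminus B_r$ we have $\|x\|^2-2rx_1\lesssim t$, and therefore $\lambda-g\lesssim t/\max(x_1,t)$. For $s\ge t$, the part of this shell with $x_1\le s$ has volume $O(ts^{(d-1)/2})$. Summation over dyadic values of $s$ gives
$$c_\lambda(C)\lesssim t^2\sum_{j\geq0:\ 2^jt\le6}(2^jt)^{(d-3)/2}\lesssim m(t).$$

Choose a smooth function $\psi_0$ on the sphere $\partial B_1$, vanishing near the origin, such that
$$\int_{\partial B_1}q\,\psi_0=q(0)\qquad\text{for all polynomials }q\text{ of degree at most two.}$$
This is possible because their restrictions to the sphere form a finite-dimensional space, and no nonzero member of that space vanishes on an open cap. Let $\chi\ge0$ be smooth, nonzero and supported in $[1/4,3/4]$. Put $\psi(x)=\chi(r(x))\,\psi_0(x/r(x))$ for $x_1>0$, and $\psi=0$ elsewhere. This is a smooth function with compact support.

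If $r\notin[1/8,7/8]$, then $|g-\lambda|\ge h/8$ on the support of $\psi$. By (5.15), $\int_{K_\lambda}\psi-\int_{B_r}\psi=O(\varepsilon)$.

If $r\in[1/8,7/8]$, then (i), (5.8) and (5.15) give $|K_\lambda\Delta B_r|\lesssim\sqrt\varepsilon$. We can therefore write
$$K_\lambda=\{x:\ \|x\|^2-2rx_1\le q(x)\},$$
where $q$ has degree at most two, $q(re_1)=0$, and the norm $\|q\|$ of its coefficients is small. The boundary of $K_\lambda$ is a radial graph over $\partial B_r$ with displacement $q/(2r)+O(\|q\|^2)$. A quadratic polynomial vanishing on a sphere and at its centre is zero. Hence $\|q\|\asymp|K_\lambda\Delta B_r|\lesssim\sqrt\varepsilon$, and
$$\int_{K_\lambda}\psi-\int_{B_r}\psi=\frac1{2r}\int_{\partial B_r}q\,\psi+O(\varepsilon)=\tfrac12\chi(r)\,r^{d-2}q(0)+O(\varepsilon).$$
By (5.16), $K_\lambda$ contains a point $x$ with $x_1\le-t$ and $\|x\|\le3t$. There $q(x)\ge2rt$, and so $q(0)\ge2rt-O(t\sqrt\varepsilon)\ge rt$. Integration over $\lambda$ gives
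$$\int\psi\,(SP-g)\ge c't-O(\varepsilon)-O(at),$$
with $c'>0$ independent of $a$. The assertion follows for small $a$.

*Unions of intervals.* Let $J=\lceil1/t\rceil$. Divide $[0,1]$ into $J$ equal blocks, numbered $j=0,\dots,J-1$, and divide each block into three equal cells. On the cells of block $j$ let $g$ take the values
$$h_j,\ h_{j+1},\ h_j,\qquad\text{where }h_j=\tfrac32-\tfrac1{6J}-\tfrac jJ .$$
Let $g=0$ outside $[0,1]$, and take the upper semicontinuous version. Then $g$ is a density, and each contour cluster consists of at most two intervals. On $[0,1]$ we have $g(x)=\frac32-x+O(t)$, which gives (i). For (ii), take the union of $T$ and the convex hull of $\Gamma_\lambda$. Its cost is at most $1/(3J^2)+h(k-1)t^2$.

Let $1/4\le\lambda\le5/4$. By (5.15), $|K_\lambda\setminus[0,1]|\lesssim\varepsilon$. So by (5.16), $k-1$ different components of $K_\lambda$ are disjoint from $[0,1]$, and $K_\lambda\cap[0,1]$ is an interval. By (5.15) it meets $[0,1/10]$, where $g\ge1.3$. Hence $1_{K_\lambda}$ is nonincreasing on $[1/2,1]$.

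On $[1/2,1]$ we have $1/3\le g\le9/8$. For the remaining levels $\lambda\le h$, (5.15) therefore shows that $1_{K_\lambda}$ is within $O(\varepsilon)$ of a constant in $L_1[1/2,1]$. Altogether, $SP$ is within $O(\varepsilon)+12at$ of a nonincreasing function in $L_1[1/2,1]$. On the last two cells of any block, every nonincreasing function has $L_1$-distance at least $1/(3J^2)$ from $g$. Summing over the blocks in $[1/2,1]$ gives a distance of at least order $t$. The assertion follows for small $a$. □

**Proof of Lemma 5.3:** Let $\mathcal A=\{C\setminus D:C,D\in\mathbb C\}$. It suffices to show that
$$Y_n=\sup_{A\in\mathcal A}\frac{|G_n(A)-G(A)|}{\alpha_nG(A)+\alpha_n^2}$$
is bounded in probability, uniformly in $g\in\mathcal G$.

If $\mathbb C$ is a VC-class, so is $\mathcal A$. We use the relative deviation inequalities of Vapnik and Chervonenkis ([5], Theorem 5.1). They give, with probability at least $1-1/n$ and for all $A\in\mathcal A$,
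$$|G_n(A)-G(A)|\lesssim\sqrt{G(A)\log n/n}+\log n/n .$$
Since $\log n/n=\alpha_n^3$, the right side is $O(\alpha_nG(A)+\alpha_n^2)$.

For $\mathcal C^d$, $d\geq 2$, we may intersect all sets with $W$, and take the supremum over differences of rational polytopes. The entropy with inclusion of $\mathcal A$ at scale $u$ is $O(u^{-r})$ with $r=(d-1)/2$, uniformly in $g$ (see [6]). Under this condition, Han [7] (Theorem 2.3, and inequality (2.6) for $r=1$) gives, for $v\ge n^{-1/(r+1)}$,
$$\mathbf E\sup_{G(A)\le v}|G_n(A)-G(A)|\lesssim\begin{cases}n^{-1/2}v^{(1-r)/2},&r<1,\\ n^{-1/2}\log n,&r=1,\\ n^{-1/(r+1)},&r>1.\end{cases}$$
For $d\ge3$ the bound with $v=1$ is $O(\alpha_n^2)$. For $d=2$ and $v=2^j\alpha_n$ it is $O(2^{j/4}\alpha_n^2)$. Splitting $\mathcal A$ according to the dyadic size of $G(A)/\alpha_n$, we obtain $\mathbf EY_n\lesssim\sum_{j\ge0}2^{-3j/4}$. □
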